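# The Worst-Case Strength of Partitioning Inequalities for Production Scheduling with Changeover Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnanti and Vachani introduced partitioning inequalities for scheduling a single machine with changeover costs, and found that they removed nearly all of the integrality gap in tests. We determine their worst-case strength when each product has at most $n$ units of demand. We assume that costs are stationary, that the holding cost is common to all products, and that either the machine is fully loaded or every setup cost is at least the holding cost. The worst-case ratio of the integer optimum to the linear programming bound is then exactly $\lceil n/2\rceil$. In particular, the relaxation is exact for two units per product. The matching examples use product-dependent changeover costs; with identical costs the worst-case ratio is still at least $(n+1)/3$. For three units per product, with no holding cost or a fully loaded machine, two more inequalities per product lower the ratio from 2 to $4/3$, and no single product inequalities can lower it further. The three unit problem is strongly NP-hard even with identical costs and a fully loaded machine.

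---

A machine that makes one product at a time, and pays for every switch, can save changeovers only by producing ahead of demand. All products compete for the capacity that this requires. A standard way to handle the resulting integer program is to add inequalities derived from each product separately. Magnanti and Vachani (1987, 1990) developed this approach with their *partitioning inequalities*. Together with an extension to two demand intervals, these inequalities removed 94 to 100 per cent of the integrality gap in their tests.

Their paper contains two observations that suggest a way to measure the strength of the inequalities. First, when every product has one unit of demand, one inequality per product closes the gap. Second, a small subclass of the inequalities solved all of their five product test problems, although it failed on some problems with one or two products. They report having no good explanation for this. Their five product problems, however, had at most three units of demand per product. We therefore ask how the bound behaves as a function of $n$, the largest number of units demanded of any product.

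We assume throughout that costs are stationary and that all products have the same holding cost. Our results are as follows.

1. Suppose that the machine is fully loaded or that every setup cost is at least the holding cost. Then the small subclass gives a bound within a factor $\lceil n/2\rceil$ of the optimum. For $n\le2$ the bound is exact, and the problem reduces to a network flow problem. Exactness can fail without these cost assumptions.
2. When changeover costs may depend on the product, the factor $\lceil n/2\rceil$ is best possible for every $n$. This remains true after adding all partitioning inequalities and all of the two-interval inequalities in Magnanti and Vachani (1987). With identical costs and a fully loaded machine, the worst-case factor for the partitioning inequalities is at least $(n+1)/3$.
3. For $n=3$, with no holding cost or a fully loaded machine, the best worst-case factor that single product inequalities can achieve is exactly $4/3$.
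4. Minimizing the number of changeovers on a fully loaded machine is strongly NP-hard when every product has exactly three units.

The one unit observation thus extends to two units. Unless P = NP, it extends to three units for no relaxation that can be solved in polynomial time.

The next two sections review earlier work and state the model. Section 3 develops a rounding procedure, Section 4 applies it to obtain the upper bound, and Section 5 constructs the worst-case examples. Section 6 treats three units per product.

## 1. Literature

Glassey (1968) studied the problem of meeting due dates with the fewest changeovers and solved it by dynamic programming. Bruno and Downey (1978) proved NP-hardness for sequencing tasks of arbitrary length with deadlines and changeover costs. Magnanti and Vachani cite a private communication from Orlin for the hardness of their own model.

Read backward in time, the sorting buffer problem is a fully loaded case of Glassey's problem. Chan, Megow, Sitters and van Stee (2012) proved it NP-hard, using products with many units. Our analysis views the changeover problem as one of packing intervals under a capacity profile. Chrobak, Woeginger, Makino and Xu (2012) proved such packing problems strongly NP-hard even with unit profits, and Folwarczný and Sgall (2017) did so for intervals of heights 1, 2 and 3. A product with three units creates loads of height at most 2, so our hardness proof uses a different construction.

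Polyhedral research has concentrated on the single product problem. Van Hoesel and Kolen (1994) gave an extended formulation. Van Eijl and van Hoesel (1997) gave inequalities that solve the problem under Wagner–Whitin costs, and Magnanti and Sastry (2002) derived further facets. Pochet and Wolsey (2006) survey this work. The two inequalities we add in Section 6 are weak versions of inequalities from this literature; our contribution is the guarantee they yield for many products.

Our rounding procedure rests on a classical fact. A matrix whose columns have consecutive ones is totally unimodular, and the associated linear program is a network flow problem (Veinott and Wagner, 1962). Arkin and Silverberg (1987) used this fact to select intervals of unit height.

We know of no earlier worst-case analysis of the partitioning inequalities for several products, and of no earlier determination of the number of units at which the problem becomes hard.

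## 2. Problem Statement and Formulation

There are $P$ products and $T$ periods, and the machine can make one unit per period. Product $p$ has $n_p\ge1$ units of demand, due in periods $t_{p1}<\dots<t_{pn_p}\le T$. Let $n=\max_p n_p$.

The binary variables $w_{pt}$, $y_{pt}$ and $z_{pt}$ indicate production, a setup and a changeover for product $p$ in period $t$. The machine is initially off, so $w_{p0}=y_{p0}=0$. Let $D_p(t)$ be the number of units of $p$ due by period $t$, and let $W_p(t)=\sum_{\tau\le t}w_{p\tau}$. We write $D(t)$ and $W(t)$ for the sums over all products. The changeover costs $K_p$, setup costs $s_p$ and holding cost $h$ are nonnegative.

**CSP**

$$\text{Minimize}\quad \sum_{p,t}\bigl\{K_pz_{pt}+s_py_{pt}+h\,(W_p(t)-D_p(t))\bigr\}\tag{1}$$

subject to

$$W_p(t)\ge D_p(t),\qquad W_p(T)=n_p\qquad\text{for all }p,t,\tag{2}$$

$$w_{pt}\le y_{pt},\qquad z_{pt}\ge y_{pt}-y_{p,t-1}\qquad\text{for all }p,t,\tag{3}$$

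$$\sum_p y_{pt}\le1\qquad\text{for all }t,\tag{4}$$

$$w,\ y,\ z\ \text{binary}.\tag{5}$$

The objective used by Magnanti and Vachani exceeds (1) by a nonnegative constant, so our upper bounds hold for their objective as well. We write $v(Q)$ for the optimal value of a problem $Q$.

A *run* of product $p$ is a maximal interval of periods with $y_{pt}=1$. Each run requires a changeover. We number the units of a product in the order of their production, so unit $q$ is made by period $t_{pq}$.

We refer to two conditions on the data.

**C1:** $s_p\ge h$ for every $p$. This includes the case $h=0$.

**C2:** The machine is fully loaded, that is, $\sum_pn_p=T$.

Under C2, every integer or fractional solution has $w=y$ and $W(t)=t$. Its setup and holding costs are therefore constant.

### Relaxations

When discussing one product we drop the index $p$, set $t_0=0$, and write $z(a,b]=\sum_{a<t\le b}z_t$.

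Choose $q$ and $j$ with $t_{q-1}<j\le t_q$. A *partitioning inequality* has right-hand side $q$. Its left-hand side consists of $W(j-1)$ and one of the terms $w_t$, $y_t$, $z_t$ for each period $t=j,\dots,t_q$. The term for period $j$ is not $z_j$, and $w_t$ is never followed by $z_{t+1}$. The subclass that Magnanti and Vachani found so effective, their inequality (22), is

$$W(j-1)+y_j+z(j,t_q]\ge q.\tag{6}$$

Their *two-interval inequalities* (inequality (21) and Proposition 9 of the 1987 paper) have $q<n_p$ and right-hand side $q+1$. The left-hand side consists of $W(j-1)$, one of the terms $w_t$, $y_t$, $z_t$, $y_t+z_t$ for each $t=j,\dots,t_q$, and further nonnegative terms for the periods up to $t_{q+1}$. We need only two of the conditions that they satisfy:

(a) the term for period $j$ is $w_j$ or $y_j$;

(b) if the term for a period $t\le t_q$ is $z_t$ alone, then the preceding term is $y_{t-1}+z_{t-1}$.

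Let CSPL be the linear programming relaxation of CSP. We consider four ways of strengthening it.

- **LP1** adds the inequalities (6).
- **LPP** adds all partitioning inequalities.
- **LPG** adds all partitioning and all two-interval inequalities.
- **LPH** requires the variables of each product to lie in the convex hull of that product's integer solutions to (2), (3) and (5).

LPH is the strongest relaxation obtainable from single product inequalities. The *worst-case ratio* of a relaxation LP on a class of feasible problems is the supremum of $v(\mathrm{CSP})/v(\mathrm{LP})$ over the problems with $v(\mathrm{LP})>0$.

## 3. Rounding by Network Flows

A *batch* is a set of consecutively numbered units $i,i+1,\dots,k$ of one product, to be made in consecutive periods. We give these units the *advanced due dates* $t_i,\,t_i+1,\dots,\,t_i+k-i$. These are no later than their original due dates, because the original due dates are distinct.

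**Proposition 1.** *Partition all units into batches, and let $D'(t)$ be the number of units with advanced due date at most $t$. Suppose that $U(0)=0$ and that*

$$U(t)-U(t-1)\le1,\qquad U(t)\ge D'(t)\qquad(t=1,\dots,T).$$

*Then CSP has a solution with $y=w$, with at most one changeover per batch, and with $W(t)\le U(t)$ for all $t$.*

**Proof.** Call the last advanced due date in a batch its deadline. Order the batches by nondecreasing deadline and, working backward, place each one as late as its deadline and the next batch allow. Every unit then meets its advanced due date.

A maximal stretch of busy periods ends at the deadline $\delta$ of its last batch. All batches up to that one have deadline at most $\delta$, so

$$W(\delta)\le D'(\delta)\le U(\delta)\le\delta.$$

Applied to the first stretch, this shows that production begins no earlier than period 1. For a period $t$ in a stretch ending at $\delta$,

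$$W(t)=W(\delta)-(\delta-t)\le U(\delta)-(\delta-t)\le U(t).$$

For an idle period $t$, either $W(t)=0$, or the preceding stretch ends at some $\delta<t$ and $W(t)=W(\delta)\le D'(t)\le U(t)$. ∎

A *link* $e$ is a pair $(i,k)$ of units of one product, with $i<k$. Let $K_e$ be that product's changeover cost. The *span* of the link is the possibly empty interval

$$R_e=\{t:\ t_i+k-i\le t<t_k\}.$$

If unit $k$ belongs to a batch that begins with unit $i$, then it is counted in $D'(t)$ but not in $D(t)$ exactly for $t\in R_e$.

A set $E$ of links is *admissible* if the links of each product take one of two forms:

- they are disjoint pairs of the form $(q,q+1)$; or
- the product has three units, and its links are $(1,2)$ and $(1,3)$.

**Proposition 2.** *Let $E$ be admissible. Suppose that $x\in[0,1]^E$ and real numbers $U(t)$ satisfy $U(0)=0$ and*

$$U(t)-U(t-1)\le1,\qquad U(t)\ge D(t)+\sum_{e:\,t\in R_e}x_e\qquad(t=1,\dots,T).\tag{7}$$

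*Then we can find, in polynomial time, a solution of CSP that costs at most*

$$\sum_p(K_p+s_p)n_p-\sum_{e\in E}K_ex_e+h\sum_{t=1}^T\bigl(U(t)-D(t)\bigr).\tag{8}$$

**Proof.** Minimize (8) subject to (7) and $x\in[0,1]^E$, using the increments $u_t=U(t)-U(t-1)$ as variables. The constraints become $u_t\le1$, $0\le x_e\le1$ and

$$\sum_{\tau\le t}u_\tau-\sum_{e:\,t\in R_e}x_e\ge D(t).$$

The feasible region is nonempty and bounded. Up to sign, every column of this last system has consecutive ones. The linear program is therefore a network flow problem and has an integer optimal solution $(U^*,x^*)$.

Form batches from the links with $x^*_e=1$, as follows.

- If a product has both $(1,2)$ and $(1,3)$ selected, its three units form one batch.
- If it has only $(1,3)$ selected, units 2 and 3 form a batch. The span of $(2,3)$ lies inside that of $(1,3)$, since $t_2+1\ge t_1+2$.
- Every other selected link forms a batch of two units.
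- Each remaining unit is a batch by itself.

Each selected link reduces the number of batches of its product by one, and (7) gives $D'(t)\le U^*(t)$. Proposition 1 now supplies a schedule whose cost is at most the value of (8) at $(U^*,x^*)$. ∎

## 4. An Upper Bound for the Partitioning Inequalities

Let $(w,y,z)$ be feasible for LP1. For each product define

$$V_p(t)=W_p(t-1)+y_{pt},\qquad \zeta_q=z(t_q,t_{q+1}]\quad(q=0,\dots,n_p-1).$$

Inequality (6) with $q=j=1$, together with $z_1\ge y_1$, gives

$$\zeta_0\ge1.\tag{9}$$

We always have $V_p(t)\ge W_p(t)\ge D_p(t)$. For $q\ge1$ and $t_q<t<t_{q+1}$, inequality (6) for unit $q+1$ with $j=t$ gives $V_p(t)\ge q+1-\zeta_q$. Hence

$$V_p(t)\ge D_p(t)+\max(0,1-\zeta_q)\qquad\text{on the span of }(q,q+1).\tag{10}$$

**Theorem 1.** *If C1 or C2 holds, then*

$$v(\mathrm{CSP})\ \le\ v(\mathrm{LP1})+\sum_p\bigl(\lceil n_p/2\rceil-1\bigr)K_p\ \le\ \lceil n/2\rceil\,v(\mathrm{LP1}).$$

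*A schedule that meets these bounds can be found in polynomial time.*

**Proof.** Take an optimal solution of LP1. For each product, let $E$ contain the links $(q,q+1)$ with $q$ odd and $q<n_p$, and give them the values $x_e=\max(0,1-\zeta_q)$. Put $U(0)=0$ and $U(t)=\sum_pV_p(t)$. By (3) and (4),

$$U(t)-U(t-1)=\sum_p\,(y_{pt}+w_{p,t-1}-y_{p,t-1})\le1.$$

The spans of one product's links are disjoint, so (10) gives the remaining part of (7). We now compare (8) with the cost of the fractional solution.

*Setup and holding costs.* The fractional solution pays

$$\sum_ps_pn_p+\sum_{p,t}s_p(y_{pt}-w_{pt})+h\sum_t\bigl(W(t)-D(t)\bigr).$$

Either condition implies $s_p(y_{pt}-w_{pt})\ge h(y_{pt}-w_{pt})$. Since $U(t)=W(t)+\sum_p(y_{pt}-w_{pt})$, the amount paid is at least

$$\sum_ps_pn_p+h\sum_t\bigl(U(t)-D(t)\bigr).$$

*Changeover costs.* Product $p$ has $\lfloor n_p/2\rfloor$ links. Summing over these links and using (9), the coefficient of $K_p$ in (8) is

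$$n_p-\sum_ex_e=\lceil n_p/2\rceil+\sum_e(1-x_e)\le\lceil n_p/2\rceil-1+\sum_tz_{pt}.\tag{11}$$

Proposition 2 gives the first inequality of the theorem. The second follows because (9) implies $v(\mathrm{LP1})\ge\sum_pK_p$. ∎

**Corollary 1.** *If $n\le2$ and C1 or C2 holds, then $v(\mathrm{LP1})=v(\mathrm{CSP})$. An optimal schedule can be found by solving one network flow problem.*

**Proof.** The equality is immediate from Theorem 1. The flow problem in Proposition 2, with the link $(1,2)$ for every two unit product, depends only on the data. Its value is at most $v(\mathrm{LP1})$, and it yields a schedule that costs no more than its value. ∎

Corollary 1 explains part of the behavior that Magnanti and Vachani observed. It covers two unit problems that are fully loaded, and those with their costs $s=20$ and $h=10$ at any utilization. It does not cover their tests with $s=0$ and idle time, or those with three units per product.

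### The Role of the Cost Conditions

Two examples show that Corollary 1 needs its assumptions, even if LP1 is replaced by LPH.

**Example 1 (idle time and $s<h$).** Fix common costs with $0\le s<h$. Choose $T$ with $(h-s)(T-2)>3h$, and let both changeover costs be $K=hT$. Product 1 is due in periods 1 and $T$, and product 2 is due in period 4.

A schedule with only two changeovers must finish product 1 by period 3. Hence every schedule costs at least $2K+3s+h(T-3)$.

For LPH, average two plans for product 1. One produces in periods 1 and 2. The other keeps the setup throughout and produces in periods 1 and $T$. For product 2, average production in period 3 and production in period 4. This solution satisfies (4) and costs

$$2K+3s+\tfrac12(h+s)(T-2)+\tfrac12h,$$

which is strictly smaller.

**Example 2 (unequal holding costs).** Let $T=5$, $K=2$ and $s=0$. Product 1 is due in periods 4 and 5 and has no holding cost. Products 2, 3 and 4 each have one unit, due in periods 2, 3 and 5, with holding costs 1, 2 and 1. The machine is fully loaded.

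Five changeovers cost 10. A schedule with four changeovers either makes product 3 early or makes product 4 by period 2, so it also costs at least 10.

For LPH, make product 3 in period 3. Split product 1 equally between the runs $\{1,2\}$ and $\{4,5\}$, product 2 between periods 1 and 2, and product 4 between periods 4 and 5. This solution costs 9.

## 5. Worst-Case Examples

A partitioning inequality holds automatically if the product enters the demand interval with one unit in stock. A fractional solution can maintain this stock by producing at a low rate, at almost no changeover cost. An integer solution with the same room for stock can do no better than to pair its units.

**Theorem 2.** *For every $n\ge1$, each of LP1, LPP and LPG has worst-case ratio exactly $\lceil n/2\rceil$ on the problems that satisfy C1 or C2 and have at most $n$ units per product. The lower bound holds with $s_p=h=0$ and $K_p\in\{0,1\}$.*

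**Proof.** Theorem 1 gives the upper bound. For the lower bound it suffices to consider LPG and odd $n=2m+1$ with $m\ge1$.

*The instance.* Fix an integer $L\ge2$, and let

$$\tau_i=2+(i-1)(L+3)\quad(i=1,\dots,m+1),\qquad T=\tau_{m+1}.$$

The main product has changeover cost 1 and due dates

$$t_{2i-1}=\tau_i\quad(i\le m+1),\qquad t_{2i}=\tau_{i+1}-1\quad(i\le m).$$

Let $c_0=0$ and $c_i=\tau_i+2$ for $1\le i\le m$. Add auxiliary products, each with one unit and no costs, due in the periods $c_1,\dots,c_m$. Choose their numbers so that exactly $c_i-2i$ of them are due by period $c_i$. Then $D(t)\le t$ for all $t$, so the instance is feasible.

*Integer solutions.* Suppose that units $2i-1$ and $2i+1$ of the main product lie in the same run. If unit $2i+1$ is made by period $c_i$, the main product occupies at least $2i+1$ of the first $c_i$ periods. Otherwise the run includes periods $\tau_i+1$ and $\tau_i+2$, in addition to the $2i-1$ earlier production periods, and the same conclusion holds. This leaves too few periods for the auxiliary products.

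Units $1,3,\dots,2m+1$ therefore lie in distinct runs, and $v(\mathrm{CSP})\ge m+1$.

*A fractional solution.* For the main product, set $w_t=y_t=1$ for $t=1,2$, and set $z_1=1$. For $i=1,\dots,m$, consider the block

$$B_i=\{c_i+1,\dots,c_i+L\},$$

which ends in period $t_{2i}$. Set $y_t=2/L$ throughout $B_i$, and set $z_t=2/L$ in its first period. Set $w_t=2/L$ on $B_i$ for $i<m$, and $w_t=1/L$ on $B_m$. All other variables of the main product are zero. Then $W(T)=n$ for this product, and

$$W(t_{2i-1})=2i\quad(i\le m),\qquad W(t_{2i})=\min(2i+2,\,n).\tag{12}$$

The capacity left in the periods $(c_{i-1},c_i]$ equals the number of auxiliary products due in period $c_i$. Divide the remaining capacity of each of these periods equally among those products, with $w=y=z$. The variables of each auxiliary product are then a convex combination of its integer solutions, so they satisfy all of its inequalities. Constraints (2)–(4) hold, and the total cost is $1+2m/L$.

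*Partitioning inequalities for the main product.* For $q=1$, the term for period 1 is $w_1$ or $y_1$, and both equal 1. For $q\ge2$, equation (12) gives $W(j-1)\ge W(t_{q-1})\ge q$.

*Two-interval inequalities for the main product.* For $q=1$, conditions (a) and (b) force each of periods 1 and 2 to contribute a $w$ or $y$ term, so the left-hand side is at least 2. For odd $q$ with $3\le q<n$, equation (12) gives $W(t_{q-1})=q+1$.

Finally, let $q=2i$. Since $W(t_{q-1})=q$, it suffices to show that the $L$ periods of $B_i$ contribute at least 1. A period with a $w$ term contributes at least $1/L$, and a period with a $y$ term contributes at least $2/L$. Consider a period $t$ whose only term is $z_t$. If it is the first period of $B_i$, it contributes $2/L$. Otherwise (b) provides the term $y_{t-1}=2/L$, which we share equally between periods $t-1$ and $t$. Every period of $B_i$ thus receives at least $1/L$.

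It follows that $v(\mathrm{LPG})\le1+2m/L$. Letting $L$ grow completes the proof. ∎

### Identical Costs

The tests of Magnanti and Vachani gave all products the same costs and the same total demand, as nearly as possible. The ratio grows linearly with $n$ in that setting too.

**Theorem 3.** *For all $n\ge2$ and $P\ge2$, there is a fully loaded problem with $P$ products, exactly $n$ units per product, $K_p=1$ and $s_p=h=0$, for which*

$$\frac{v(\mathrm{CSP})}{v(\mathrm{LPP})}\ge\frac{n+1}{3}-\frac{(n-1)(n-2)}{3P}.$$

**Proof.** Let $T=nP$. Give every product the due dates $t_q=(q+1)P-1$ for $q<n$, and $t_n=nP$. The problem is feasible and fully loaded.

For every product, set $w_t=y_t=1/P$ in all periods. Set $z_t=1/P$ for $t\le P$ and $z_t=0$ afterward. This satisfies (2)–(4). In a partitioning inequality with $q=1$, each of the first $P$ periods contributes $1/P$. If $q\ge2$, then $j\ge qP$, and each of the first $j$ periods contributes $1/P$. All partitioning inequalities therefore hold, and $v(\mathrm{LPP})\le P$.

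Now consider an integer solution with $B$ runs. For $q<n$, let $\ell_{pq}$ count the units of product $p$ that follow unit $q$ in the same run. The machine is never idle, so these units are made by period $t_q+n-1$. Hence

$$qP+\sum_p\ell_{pq}\le t_q+n-1,\qquad\text{that is,}\qquad\sum_p\ell_{pq}\le P+n-2.$$

A run of $k$ units contributes $k(k-1)/2$ to $\sum_{p,q}\ell_{pq}$. This is at least $2k-3$, because $(k-2)(k-3)\ge0$ for every integer $k$. Summing over all runs gives

$$2nP-3B\le(n-1)(P+n-2).$$

Thus $B\ge\{(n+1)P-(n-1)(n-2)\}/3$. ∎

The fraction of the gap between CSPL and CSP that LPP removes is at most $v(\mathrm{LPP})/v(\mathrm{CSP})$. In these examples the fraction is therefore at most $3/(n+1)+o(1)$ as $P$ grows. Since the machine is fully loaded, the fraction is the same for any common $K>0$, $s$ and $h$.

## 6. Three Units of Demand

For $n=3$, Theorem 2 gives a ratio of 2. We first determine how much of this loss other single product inequalities can recover. We then show that the problem itself is hard.

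### The Best Single Product Inequalities

For a product with three units, let $Y(t)=\sum_{\tau\le t}y_\tau$, and define $\zeta_q$ as in Section 4. Consider the inequalities

$$Y(t_1+2)+2\zeta_1+\zeta_2\ge3,\tag{13}$$

$$Y(t_2)+\zeta_1+\zeta_2\ge3\qquad(\text{imposed only if }t_2\ge t_1+2).\tag{14}$$

Inequality (13) has the coefficient pattern of the cut-set inequality (18) in Magnanti and Vachani (1987), which was redundant in their example. It is a weakening of an inequality of van Eijl and van Hoesel (1997). Inequality (14) is a weakening of a two-interval inequality.

To verify both directly, take an integer solution. Always $Y(t_1)\ge1$ and $Y(t_2)\ge2$. If $\zeta_1=0$, then either unit 2 is made by period $t_1+1$, or its run includes periods $t_1$ and $t_1+1$. In both cases $Y(t_1+1)\ge2$. In the same way, $\zeta_1=\zeta_2=0$ implies $Y(t_1+2)\ge3$. These facts give (13) and (14).

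Let LP1⁺ denote LP1 with (13) and (14) added for every three unit product.

**Theorem 4.** *On the problems with at most three units per product that have $h=0$ or satisfy C2, both LP1⁺ and LPH have worst-case ratio exactly $4/3$.*

**Proof.** Since $v(\mathrm{LP1}^+)\le v(\mathrm{LPH})$, it suffices to prove the upper bound for LP1⁺ and the lower bound for LPH.

*Upper bound.* Take an optimal solution of LP1⁺, and let $U(t)=\sum_pY_p(t)$. The increments of $U$ are at most 1 by (4). Since $Y_p(t)\ge V_p(t)$, inequality (10) holds with $Y_p$ in place of $V_p$. Because $h=0$ or $y=w$, the setup and holding terms of (8) are at most those of the fractional solution.

It remains to choose links and values for each product so that two conditions hold. First, $Y_p(t)-D_p(t)$ must be at least the total value of the product's links whose spans contain $t$. Second, the coefficient of $K_p$ in (8) must be at most $\frac43\sum_tz_{pt}$.

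For a product with at most two units, use the choice in Theorem 1; the second condition follows from (11). For a product with three units, let $\sigma=\zeta_1+\zeta_2$. By (9), $\sum_tz_{pt}\ge1+\sigma$. By (10), we may always use a single link $(q,q+1)$, for $q=1$ or $q=2$, which gives a coefficient of at most $2+\zeta_q$.

If $\sigma>1$, the better of these two links gives at most $2+\sigma/2\le\frac43(1+\sigma)$.

If $\sigma\le1$, we may also use the links $(1,2)$ and $(1,3)$, with values $1-\zeta_1$ and $1-\sigma$. The following table checks the first condition in every period that belongs to a span.

| Period | Required lower bound on $Y(t)$ | Source |
|---|---|---|
| $t=t_1+1<t_2$ | $2-\zeta_1$ | (10) |
| $t_1+2\le t<t_2$ | $3-2\zeta_1-\zeta_2$ | (13) |
| $t=t_2\ge t_1+2$ | $3-\sigma$ | (14) |
| $t_2<t<t_3$ | $3-\sigma$ | (10) |

This choice gives the coefficient $1+2\zeta_1+\zeta_2$. The better of it and the single link $(2,3)$ gives at most

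$$\tfrac23(1+2\zeta_1+\zeta_2)+\tfrac13(2+\zeta_2)=\tfrac43+\tfrac43\zeta_1+\zeta_2\le\tfrac43(1+\sigma).$$

Proposition 2 now yields $v(\mathrm{CSP})\le\frac43\,v(\mathrm{LP1}^+)$.

*Lower bound.* Use the instance of Theorem 2 with $m=1$ and $L=2$. The main product is due in periods 2, 6 and 7, and two auxiliary products are due in period 4. We showed that $v(\mathrm{CSP})\ge2$.

Average two plans for the main product: one produces in periods 1, 2, 3, and the other in periods 1, 5, 6. The average uses two units of capacity in the first four periods. Divide the other two units equally between the auxiliary products. This solution is feasible for LPH and costs $3/2$. ∎

### Computational Complexity

We reduce from Numerical Matching with Target Sums, which is strongly NP-complete (Garey and Johnson, 1979, problem SP17). Its input consists of three lists of $m$ positive integers, $(a_i)$, $(b_j)$ and $(g_k)$. The question is whether the lists can be partitioned into $m$ triples, each containing one entry from every list and satisfying $a_i+b_j=g_k$.

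The reduction creates a product for each possible triple and places its second due date midway between the other two. Joining its first two units or its last two units then consumes the same total amount of storage. The available storage forces the products that join their last two units to form a matching.

**Theorem 5.** *Deciding whether CSP has a solution with at most a given number of changeovers is strongly NP-complete, even if the machine is fully loaded and every product has exactly three units.*

**Proof.** Membership in NP is clear. Given a matching instance, let $S$ be its largest number. We may assume that $\sum a_i+\sum b_j=\sum g_k$.

*The construction.* We use *stages* $r=1,\dots,R$, where $R=8S$. Assign to the list entries the stages

$$\alpha_i=2a_i,\qquad\beta_k=3S+g_k,\qquad\gamma_j=6S+2b_j.$$

The three kinds of stage lie in disjoint ranges.

For each triple $(i,j,k)$ with $a_i+b_j=g_k$, create a *main product* $p$ whose units have stages $\alpha_i<\beta_k<\gamma_j$. Let $Q$ be the number of main products. The stage intervals $I_p=[\alpha_i,\beta_k)$ and $J_p=[\beta_k,\gamma_j)$ have the same length,

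$$\lambda_p=3S+b_j-a_i,\qquad\text{and}\qquad 2S<\lambda_p<4S.\tag{15}$$

Let $N_r$ count the main units with stage at most $r$, and define

$$\Delta_r=-|\{i:\alpha_i\le r\}|+2\,|\{k:\beta_k\le r\}|-|\{j:\gamma_j\le r\}|,$$

$$u_r=|\{p:r\in I_p\}|+\Delta_r.$$

We have $u_R=0$. Also $\sum_r\Delta_r=\sum\alpha_i-2\sum\beta_k+\sum\gamma_j=0$, and so

$$\sum_ru_r=\sum_p\lambda_p.\tag{16}$$

For a set $M$ of main products, consider the equations

$$|\{p\notin M:r\in I_p\}|+|\{p\in M:r\in J_p\}|=u_r\qquad(r=1,\dots,R).\tag{17}$$

Moving the product of a triple $(i,j,k)$ into $M$ changes the left-hand side by

$$-[\alpha_i\le r]+2[\beta_k\le r]-[\gamma_j\le r],$$

where brackets denote indicators. Compare consecutive values of $r$, and recall that the three ranges are disjoint. It follows that (17) holds exactly when the triples in $M$ use each value in each list as often as it occurs there. Hence (17) has a solution if and only if a matching exists.

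If (17) has a solution, then $u_r\ge0$. In that case we also have $N_r+u_r\le3Q$, since every product counted in (17) has a unit with stage greater than $r$. If either inequality fails for some $r$, we output a fixed negative instance. Otherwise set $f=Q+2$, $c_0=0$, and

$$\theta_r=3f(r-1)+3Q+1,\qquad c_r=3fr+N_r+u_r.$$

These periods satisfy $c_{r-1}<\theta_r\le c_r-5$.

A main unit with stage $r$ is due in period $\theta_r$. For every $r$, add $f$ *filler products*, each due in periods $c_r-2$, $c_r-1$ and $c_r$. Let $T=c_R=3fR+3Q$, which equals the total demand. The size of this instance is polynomial in $m$ and $S$.

We claim that a schedule with at most $2Q+fR$ changeovers exists if and only if (17) has a solution.

*From a matching to a schedule.* Let $M$ satisfy (17). Make each filler product one batch. For $p\in M$ use the batches $\{1\},\{2,3\}$, and for every other main product use $\{1,2\},\{3\}$. There are $2Q+fR$ batches, and (17) gives

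$$D'(c_r)=3fr+N_r+u_r=c_r.$$

We check that $D'(t)\le t$ in the remaining periods.

- If $c_{r-1}<t<\theta_r$, then $D'(t)=c_{r-1}$.
- If $\theta_r\le t\le c_r-3$, then $D'(t)\le3Q+3f(r-1)<\theta_r$.
- If $t=c_r-d$ with $d\in\{1,2\}$, then $D'(t)=c_r-df\le t$.

Proposition 1 with $U(t)=t$ provides the schedule.

*From a schedule to a matching.* Take a schedule with at most $2Q+fR$ changeovers. Every filler product needs a run, so the numbers $B_p$ of runs of the main products satisfy $\sum_pB_p\le2Q$.

Let $\ell_p(r)$ count the units of $p$ that have stage greater than $r$ but share a run with a unit of stage at most $r$. The machine is never idle, so these units are made by period $\theta_r+2\le c_r$. Exactly $c_r-u_r$ units are due by period $c_r$. Therefore

$$\sum_p\ell_p(r)\le u_r\qquad\text{for all }r.\tag{18}$$

There are four possible patterns for a main product.

| Runs | $B_p$ | $\ell_p(r)$ | $\sum_r\ell_p(r)$ |
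|---|---|---|---|
| $\{1\},\{2\},\{3\}$ | 3 | 0 | 0 |
| $\{1,2\},\{3\}$ | 2 | 1 on $I_p$ | $\lambda_p$ |
| $\{1\},\{2,3\}$ | 2 | 1 on $J_p$ | $\lambda_p$ |
| $\{1,2,3\}$ | 1 | 2 on $I_p$, 1 on $J_p$ | $3\lambda_p$ |

By (15), every pattern satisfies

$$4S(B_p-2)+\sum_r\ell_p(r)-\lambda_p\ge0,\tag{19}$$

with equality only if $B_p=2$. On the other hand, (16), (18) and $\sum_pB_p\le2Q$ show that the sum of the left-hand sides of (19) is at most zero.

Hence $B_p=2$ for every main product, and (18) holds with equality for every $r$. The set $M$ of products with runs $\{1\},\{2,3\}$ then satisfies (17). ∎

On a fully loaded machine the setup and holding costs are constant. Theorem 5 therefore shows that CSP with three units per product is strongly NP-hard for every fixed choice of common costs $K>0$, $s$ and $h$.

## 7. Conclusions

With stationary costs, a common holding cost, and condition C1 or C2, the number of units per product determines the worst-case strength of the partitioning inequalities. The ratio is exactly $\lceil n/2\rceil$. The subclass (6) already achieves it, and neither the other partitioning inequalities nor the two-interval inequalities improve it.

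Two units per product is the limit of exactness. At three units the problem becomes strongly NP-hard. With no holding cost or a fully loaded machine, the best ratio obtainable there from single product inequalities is $4/3$, so any further improvement must come from inequalities that couple products.

Two questions remain open. For identical costs satisfying C1 or C2, we have placed the worst-case ratio of LPP between $(n+1)/3$ and $\lceil n/2\rceil$, but have not found its exact value. We also do not know the complexity of the two unit problem when the machine has idle time and $s<h$, where Example 1 shows that no single product inequalities close the gap.
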